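# On projected scenario recourse inequalities – Universality with three scenarios

Claude

*Autonomous unpublished manuscript*

In two-stage vehicle routing with stochastic demands, scenario recourse inequalities (SRIs) bound the recourse cost using one variable per customer and scenario. Ota and Fukasawa (2026) eliminate these variables, obtain *projected SRIs*, and leave their separation open. We study the projection at one fixed route with $\ell$ customers and unit recourse weights, where the SRIs themselves form a totally unimodular system. With three equally likely scenarios, the cuts that are tight at a single point can encode the nonnegative solutions of any homogeneous integer linear system. Consequently, linear programming feasibility reduces to the separation of projected SRIs in nearly linear time, and facets can require coefficients of size $2^{\Omega(\ell)}$. For any number $N$ of scenarios polynomial in $\ell$, we also construct routes whose projection has no extended formulation with $o(N\ell)$ inequalities. Two positive results hold when two depot trips per customer are allowed. Separation with two scenarios is a negative cycle problem, and for arbitrarily many scenarios, the cuts that use a single subroute approximate the projection within a tight factor of 2.

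## 1 Introduction

In the *Two-Stage Vehicle Routing Problem with Stochastic Demands* (VRPSD), routes are chosen before the demands are known, and a vehicle that runs out of capacity pays for extra trips to the depot. Recent branch-and-cut algorithms represent the expected cost of these trips with one variable $\theta_v$ per customer (Legault et al., 2025; Ota and Fukasawa, 2025). Their performance depends on the inequalities that link $\theta$ to the routing variables $x$.

For demands given by scenarios, Ota and Fukasawa (2026) derive such inequalities in two steps. They first introduce variables $y^\xi_v$, which count the trips made at customer $v$ in scenario $\xi$, and constrain them with *scenario recourse inequalities* (SRIs). At every routing plan, the SRIs reduce to an interval system that describes the convex hull of the recourse policies. Because the $y$-variables are numerous, the authors then project them out. The resulting *projected SRIs* are indexed by arbitrary multipliers, and their separation is proposed as future work.

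One could hope to improve the second step. The interval structure might yield a short list of facet types, a combinatorial separation routine, or a formulation with far fewer auxiliary variables. Known hardness results do not rule this out. Separating SRIs at fractional $x$ is NP-hard because it contains the separation of rounded capacity inequalities (Diarrassouba, 2017; Ota and Fukasawa, 2026), but that difficulty is unrelated to the projection and disappears at integer $x$.

In this work, we isolate the effect of the projection by fixing $x$ to a single route with $\ell$ customers. With recourse weights normalized to one, our contributions are:

- We show that three scenarios can encode any cone $\{\lambda\ge0: A\lambda=0\}$ with $A$ integer, on a route whose length is linear in the size of $A$ (Theorem 2). Separation is therefore as hard as linear programming, and facet coefficients can be exponential in $\ell$ (Corollaries 1 and 2).
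- We show that three is the threshold if two trips per customer are allowed. With two scenarios, separation is a negative cycle problem and the coefficients are at most $(\ell+1)/2$ (Theorem 3).
- We prove that, for $N$ polynomial in $\ell$, extended formulations of the projection need $\Omega(N\ell)$ inequalities in the worst case. This is the order of the number of eliminated variables, and it is optimal up to a factor $O(\log\ell)$ (Theorem 4 and Proposition 1).
- We prove that, if two trips per customer are allowed, the cuts that use a single subroute lose at most a factor of 2, and that this constant is tight (Theorem 5).

These results concern the polyhedron. They do not affect the correctness of the algorithm of Ota and Fukasawa (2026), which at an integer point only needs to recover the sum of the $\theta$-variables.

Universality theorems are known for two-commodity flows (Itai, 1978), three-way transportation polytopes (De Loera and Onn, 2006) and local marginal polytopes (Průša and Werner, 2015). We borrow from this literature the reduction of integer coefficients to $\pm1$. The new ingredient is that one demand scenario can encode an arbitrary partition of positions along the route.

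Our size bound uses the rectangle covering method of Yannakakis (1991), with slacks that are squares of linear forms, as in Fiorini et al. (2015). The closest result is that of Kwan et al. (2022), who construct polytopes with at most $M$ vertices, dimension $M^{o(1)}$ and extension complexity $M^{1-o(1)}$. We need a bound that is linear in the number of generators, and these must be arranged so that each scenario contributes $\Omega(\ell)$ of them. For other recent work on extended formulations of Minkowski sums, see Black et al. (2026).

Section 2 defines the projection, and Section 3 constructs the scenarios used in the lower bounds. Sections 4, 5 and 6 treat separation, extended formulations and approximation, respectively. Section 7 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $(a)^+=\max\{a,0\}$ and $y(S)=\sum_{i\in S}y_i$. The incidence vector of $S$ is $\mathbf 1_S$, and $e_j$ is a unit vector. Sums of sets are Minkowski sums.

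## 2 Problem description and projected SRIs

### 2.1 Input data

The customers are $1,\dots,\ell$, and the vehicle capacity is $C$. Scenario $\xi\in[N]$ has probability $p_\xi>0$ and demands $d^\xi\in[0,C]^\ell$. Define
$$k_\xi(S)=\lceil d^\xi(S)/C\rceil,\qquad \kappa_\xi(S)=(k_\xi(S)-1)^+ .$$
At most $b_v$ trips can be made at customer $v$, where $b_v$ is a positive integer. Our lower bounds hold for every such $b$.

Each trip at $v$ has a weight $w_v$. Positive weights only rescale the coordinates of $\theta$, so we take $w=\mathbf 1$ throughout.

### 2.2 Projected SRIs

Let $x$ range over the subtour relaxation $\mathcal X_{\rm sub}$ of the routing plans, and let $E(S)$ be the set of edges with both ends in $S$. The SRIs are
$$y^\xi(S)\ge k_\xi(S)+x(E(S))-|S|\qquad(\emptyset\ne S\subseteq[\ell],\ \xi\in[N]).$$
Add the constraints $0\le y^\xi\le b$ and $\theta\ge\sum_\xi p_\xi y^\xi$, and let $\mathcal P$ be the projection of this system onto $(x,\theta)$. The *projected SRI* with multipliers $\alpha\ge0$ and $\beta\le0$ is
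$$\sum_v\Big(\max_\xi\frac{\beta^\xi_v+\sum_{S\ni v}\alpha^\xi_S}{p_\xi}\Big)^{+}\theta_v\ \ge\ \sum_{\xi,S}\alpha^\xi_S\big(k_\xi(S)+x(E(S))-|S|\big)+\sum_{\xi,v}\beta^\xi_vb_v .$$

Let $\bar x$ be the routing plan whose only route is $(1,\dots,\ell)$. Its subroutes are the intervals $I\subseteq[\ell]$.

**Theorem 1** (Ota and Fukasawa, 2026, Corollary 1, Theorem 3 and Proposition 3). *The projected SRIs, together with $x\in\mathcal X_{\rm sub}$ and $\theta\ge0$, describe $\mathcal P$. At $x=\bar x$, the SRIs and bounds of scenario $\xi$ define the integral polytope*
$$Y^\xi=\{y\in[\mathbf 0,b]:\ y(I)\ge\kappa_\xi(I)\text{ for every interval }I\}.$$

Our object of study is
$$\Theta=\{\theta:(\bar x,\theta)\in\mathcal P\}=\sum_{\xi\in[N]}p_\xi Y^\xi+\mathbb R^\ell_+ .$$
Let $\Theta_*$ and $Y^\xi_*$ be the faces of $\Theta$ and $Y^\xi$ on which the sum of the coordinates is smallest. Then $\Theta_*=\sum_\xi p_\xi Y^\xi_*$. This face lists the ways of distributing the scenario-optimal recourse cost among the customers.

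The following consequence of LP duality is proved in Appendix A.

**Fact 1.** *A vector $\theta\ge0$ violates a projected SRI at $\bar x$ if and only if $\theta\notin\Theta$. Every facet of $\Theta$ is defined by a nonnegativity constraint or by a projected SRI at $\bar x$.*

**Remark 1.** Some models require the expected demand of a route to be at most $C$. Our instances can be made to satisfy this with one more scenario. Give it zero demands and probability $1-\varepsilon$, and multiply the other probabilities by $\varepsilon$. This replaces $\Theta$ by $\varepsilon\Theta$. ∎

Large coefficients appear even when no scenario needs more than two vehicle loads.

**Example 1.** Take $\ell=2m+1$ with $m\ge3$. Name the even customers $s_1,\dots,s_m$ from the outside in, so that they are visited in the order $s_1,s_3,s_5,\dots,s_6,s_4,s_2$. We use equally likely scenarios $k=2,\dots,m$. In scenario 2, customers $1$ and $\ell$ have demand $C$. In scenario $k\ge3$, the four neighbors of $s_{k-2}$ and $s_{k-1}$ have demand $C/2$. All other demands are zero.

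Consider the $m$-dimensional face of $\Theta$ on which the odd customers have $\theta_v=0$. There, scenario 2 requires $\sum_i y(s_i)\ge1$, and scenario $k\ge3$ requires
$$y(s_{k-2})+\sum_{i\ge k}y(s_i)\ge1,\qquad y(s_{k-1})+\sum_{i\ge k}y(s_i)\ge1 .$$
Let $F_1=F_2=1$ and $F_k=F_{k-1}+F_{k-2}$. In scenario $k$ we obtain $\sum_iF_i\,y(s_i)\ge F_k$. Equality holds at $e_{s_1}$ and $e_{s_2}$ if $k=2$, and at $e_{s_k}$ and $e_{s_{k-1}}+e_{s_{k-2}}$ otherwise.

The $m-1$ differences of these pairs are linearly independent. Hence the face has a facet with Fibonacci coefficients, which extends to a facet of $\Theta$. ∎

## 3 Scenarios that encode partitions

### 3.1 Order polytopes as faces

Fix a scenario and omit its index. For $0\le i\le\ell$, define
$$\Delta_i=d([i])/C,\qquad \rho_i=\Delta_i-\lfloor\Delta_i\rfloor,\qquad z_i=y([i])-\lfloor\Delta_i\rfloor .$$
In particular, $z_0=0$. For $I=\{i+1,\dots,j\}$, the inequality $y(I)\ge k(I)-1$ reads $z_j-z_i\ge\lceil\rho_j-\rho_i\rceil-1$. Therefore $Y$ is described by $0\le y\le b$ and
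$$z_i\le z_j\quad(i<j,\ \rho_i<\rho_j),\qquad\qquad z_i\le z_j+1\quad(i<j).\tag{1}$$

Now let $\ell=2n+1$. For $j\in[n]$, we call the pair of customers $2j-1,2j$ *site $j$*. For $t\in\mathbb R^n$, write
$$\vartheta(t)=(t_1,1-t_1,\dots,t_n,1-t_n,0).$$
In the next lemma, one trip is made at each site, and $t_j$ says which of its two customers is used. The polytope that appears is an order polytope in the sense of Stanley (1986).

**Lemma 1.** *Let $J\subseteq[n]$, let $\pi:J\to[n]$ be injective, and let $C=12(n+1)$. There is a scenario with integer demands for which $Y_*=\vartheta(O)$, where*
$$O=\{t\in[0,1]^n:\ t_j=0\text{ for }j\notin J,\ \ t_i\le t_j\text{ for }i,j\in J\text{ with }i<j,\ \pi_i<\pi_j\}.$$

*Proof.* Set $h_j=\frac34+\frac{\pi_j}{4(n+1)}$ for $j\in J$, and $h_j=\frac23$ otherwise. Define the demands through
$$\Delta_{2j-1}=j-1+h_j,\qquad \Delta_{2j}=j+\tfrac12,\qquad \Delta_\ell=n+\tfrac34 .$$
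They are integers between $0$ and $C$. The fractional parts are $\rho_0=0$, $\rho_{2j-1}=h_j$, $\rho_{2j}=\frac12$ and $\rho_\ell=\frac34$.

Every $y\in Y$ has $y([\ell])\ge n$. Suppose that equality holds, that is, $z_\ell=0$. By (1), $0=z_0\le z_{2j}\le z_\ell=0$ for every $j$. Thus $y=\vartheta(t)$ with $t_j=z_{2j-1}$.

It remains to determine when $\vartheta(t)\in Y$. The bounds on $y$ are equivalent to $t\in[0,1]^n$. They imply the second family in (1), as well as the members of the first family with $i$ even.

Consider then $i=2j-1$. If $j\notin J$, then $\rho_i<\rho_\ell$ forces $t_j=0$, and the other constraints with this $i$ follow. If $j\in J$, the later positions with a larger fractional part are exactly the positions $2j'-1$ with $j'\in J$, $j'>j$ and $\pi_{j'}>\pi_j$.

Hence $\vartheta(t)\in Y$ if and only if $t\in O$. Since $\mathbf 0\in O$, the minimum of $y([\ell])$ is indeed $n$. ∎

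**Remark 2.** Customers with zero demand may be inserted anywhere except between the two customers of a site. When $z_\ell=0$, the constraints (1) and $y\ge0$ force $z=0$ at the new positions. The new customers therefore have $y_v=0$ on $Y_*$, which is otherwise unchanged. ∎

### 3.2 Blocks and tails

For each $\xi\in[N]$, let $\mathcal B^\xi$ be a family of pairwise disjoint nonempty subsets of $[n]$, called *blocks*. A *tail* of a block $B$ is a set $\{j\in B:j\ge i\}$ with $i\in B$. Define
$$\mathcal N=\Big\{\varphi\in\mathbb R^n:\ \varphi(B)=0\text{ and }\varphi(S)\ge0\text{ for every }B\in\textstyle\bigcup_\xi\mathcal B^\xi\text{ and every tail }S\text{ of }B\Big\}.$$
Let $G^\xi$ be the cone of vectors that are nondecreasing along each block of $\mathcal B^\xi$ and vanish outside these blocks. It is generated by the vectors $\pm\mathbf 1_B$ and $\mathbf 1_S$. Thus $\mathcal N$ and $\sum_\xi G^\xi$ are dual polyhedral cones.

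**Lemma 2.** *There are $N$ equally likely scenarios, a polytope $T\subseteq[0,1]^n$ with $\Theta_*=\vartheta(T)$, and a point $\bar t\in T$ with the following properties.*

*(a) The inequality $\varphi^{\mathsf T}t\ge\varphi^{\mathsf T}\bar t$ is valid for $T$ if and only if $\varphi\in\mathcal N$.*

*(b) If $g^\xi\in G^\xi$ and $\|g^\xi\|_\infty\le\frac1{2(n+1)}$ for all $\xi$, then $\bar t+\frac1N\sum_\xi g^\xi\in T$.*

*Proof.* Fix $\xi$ and number its blocks $B_1,B_2,\dots$. Let $J$ be their union. Let $\pi$ rank $J$ first by block number and then by position along the route. Apply Lemma 1, and call the resulting polytope $O^\xi$. Let $\bar t^\xi$ equal $a/(n+1)$ on $B_a$ and zero outside $J$.

Inside a block, $O^\xi$ requires $t$ to be nondecreasing, and these constraints are tight at $\bar t^\xi$. A constraint $t_i\le t_j$ between different blocks has $i$ in the block with the smaller number, so its slack at $\bar t^\xi$ is at least $1/(n+1)$. The bounds $0\le t_j\le1$ with $j\in J$ also have slack at least $1/(n+1)$.

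Hence $G^\xi$ is the cone of feasible directions of $O^\xi$ at $\bar t^\xi$, and $\bar t^\xi+g^\xi\in O^\xi$ for $g^\xi$ as in (b).

Set $T=\frac1N\sum_\xi O^\xi$ and $\bar t=\frac1N\sum_\xi\bar t^\xi$. Item (b) follows. A linear function is minimized over $T$ at $\bar t$ exactly when it is minimized over each $O^\xi$ at $\bar t^\xi$, which gives (a). ∎

Note that the blocks of one scenario may interleave arbitrarily along the route, although every constraint of that scenario involves consecutive customers only.

## 4 Separation and facets

### 4.1 Three scenarios

For an integer matrix $A$ with $r$ columns, let $L(A)$ be $r$ plus the total number of bits of its nonzero entries. We assume that $A$ is given as a list of these entries.

**Theorem 2.** *Given $A$, with $L=L(A)$, one can construct in time $L\log^{O(1)}L$ a route with $O(L)$ customers, three equally likely scenarios with integer demands and capacity $O(L)$, a point $\bar t\in T$, where $\Theta_*=\vartheta(T)$, and sites $j_1,\dots,j_r$, such that $\varphi\mapsto(\varphi_{j_1},\dots,\varphi_{j_r})$ is a bijection*
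$$\{\varphi:\ \varphi^{\mathsf T}t\ge\varphi^{\mathsf T}\bar t\text{ is valid for }T\}\ \longrightarrow\ \{\lambda\in\mathbb R^r_+:A\lambda=0\}.$$

*Proof.* We first reduce to coefficients in $\{0,\pm1\}$. For each variable $\lambda_i=\lambda_{i,0}$, introduce nonnegative variables satisfying
$$\lambda'_{i,s}=\lambda_{i,s},\qquad\lambda_{i,s+1}=\lambda_{i,s}+\lambda'_{i,s},$$
for $s$ up to the largest bit length in column $i$. Then $\lambda_{i,s}=2^s\lambda_i$, and each term of $A\lambda$ becomes a signed sum of these variables. The new system has size $O(L)$, and its nonnegative solutions project bijectively onto the old ones. We may thus assume that $A$ has entries in $\{0,\pm1\}$.

Give each variable one *occurrence* for every nonzero entry of its column, and one more occurrence that belongs to no row. Each occurrence $o$ receives a left site $o^-$ and a right site $o^+$. All left sites precede all right sites. The blocks are as follows:

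- $\mathcal B^1$ contains $\{o^-,o^+\}$ for every occurrence $o$.
- $\mathcal B^2$ contains $\{o_1^-,o_2^+\},\{o_2^-,o_3^+\},\dots$ for every variable, where $o_1,o_2,\dots$ are its occurrences.
- $\mathcal B^3$ contains one block for every nonzero row. It consists of the left sites of the entries $-1$ and the right sites of the entries $+1$.

The blocks in each family are disjoint. By Lemma 2(a), it suffices to compute $\mathcal N$.

The conditions from $\mathcal B^1$ say that $\varphi_{o^+}=-\varphi_{o^-}\ge0$. Given these, the conditions from $\mathcal B^2$ say that this value is the same for all occurrences of a variable. Call it $\lambda_i$. The equations $\varphi(B)=0$ for $B\in\mathcal B^3$ then say that $A\lambda=0$.

The tail conditions from $\mathcal B^3$ add nothing, because each block has sum zero and its nonpositive terms precede its nonnegative terms. Finally, let $j_i$ be the right site of any occurrence of variable $i$.

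There are $O(L)$ sites, and computing the demands and $\bar t$ only requires sorting and arithmetic on numbers with $O(\log L)$ bits. ∎

Separation at $\bar x$ is a linear program of polynomial size. The next result shows that it is a fully general one.

**Corollary 1.** *Given an integer system $A\lambda=h$, $\lambda\ge0$, with $L=L([A\ \ {-h}])$, one can construct in time $L\log^{O(1)}L$ a route with $O(L)$ customers, three equally likely scenarios and a vector $\hat\theta\ge0$ such that $(\bar x,\hat\theta)$ violates a projected SRI if and only if the system is feasible.*

*Proof.* Apply Theorem 2 to $A\lambda-h\lambda_0=0$, and let $j$ be the site of $\lambda_0$. The given system is feasible if and only if some $\varphi\in\mathcal N$ has $\varphi_j>0$. Set
$$\delta=2^{-4n-3},\qquad\hat t=\bar t-\delta e_j,\qquad\hat\theta=\vartheta(\hat t).$$
Since $j$ lies in a block, $\bar t_j\ge\frac1{3(n+1)}\ge\delta$, so $\hat\theta\ge0$. The coordinates of $\hat\theta$ sum to $n$, so $\hat\theta\in\Theta$ if and only if $\hat t\in T$.

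If some $\varphi\in\mathcal N$ has $\varphi_j>0$, then $\hat t\notin T$ by Lemma 2(a).

Otherwise, cone duality gives $-e_j=g^1+g^2+g^3$ with $g^\xi\in G^\xi$. View this as a linear system in $3n$ unknowns. Each row has at most three nonzero coefficients, all $\pm1$, and a right-hand side in $\{0,-1\}$. By Cramer's rule and Hadamard's inequality, there is a solution whose entries are at most $2^{3n}$ in absolute value. Since $3\delta\,2^{3n}\le\frac1{2(n+1)}$, Lemma 2(b) applied to the vectors $3\delta g^\xi$ gives $\hat t\in T$.

Fact 1 completes the proof. ∎

**Corollary 2.** *For every vector $a$ of positive integers, there is a route with three equally likely scenarios and a facet-defining projected SRI $u^{\mathsf T}\theta\ge u_0$ of $\Theta$ such that, at suitable sites $j_i$, the differences $u_{2j_i-1}-u_{2j_i}$ form a positive multiple of $a$. In particular, there are facets for which every integer coefficient vector has an entry of size $2^{\Omega(\ell)}$.*

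*Proof.* Apply Theorem 2 to the equations $a_1\lambda_i=a_i\lambda_1$. Then $\mathcal N$ is a ray, so $T$ is full-dimensional and $\bar t$ lies on its boundary. Since $\vartheta(T)$ is a face of $\Theta$, some facet $u^{\mathsf T}\theta\ge u_0$ of $\Theta$ contains $\vartheta(\bar t)$ but not all of $\vartheta(T)$.

Substituting $\theta=\vartheta(t)$ shows that $(u_{2j-1}-u_{2j})_{j\in[n]}$ is a nonzero element of $\mathcal N$. It has at least two nonzero entries, so the facet is not a nonnegativity constraint. By Fact 1, it is a projected SRI.

For $a=(1,2^m)$ we have $\ell=O(m)$. If $u\ge0$ is integer, the first difference is at least $1$, so the second is at least $2^m$. ∎

The exponent has the right order. In prefix-sum variables, the system defining $\Theta$ has $3\ell$ auxiliary variables, and after scaling each row contains at most six of them, with coefficients $\pm1$. Hadamard's inequality then bounds the extreme rays of the projection cone, and hence the facet coefficients, by $2^{O(\ell)}$.

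**Remark 3.** The scenarios above need many vehicle loads, but this can be traded for more scenarios. By introducing partial sums of the positive terms and of the negative terms, we may assume that each row has at most three nonzero entries. Now give each block its own scenario. To do so, apply Lemma 1 with increasing $\pi$ to the sites of that block and customer $\ell$, and give all other customers zero demand (Remark 2).

Each sum $\theta_{2j-1}+\theta_{2j}$ is still constant on $\Theta_*$, and in the coordinates $t_j=\theta_{2j-1}$ we obtain the same cone $\mathcal N$. The encoding therefore also works with $O(L)$ scenarios, each of total demand below $4C$. ∎

### 4.2 Two scenarios

Let $N=2$ and fix $\theta$. We use the classical passage from interval constraints to networks (Veinott and Wagner, 1962). Build a digraph on $\{0,\dots,\ell\}$ with two arcs for each interval $I=\{i+1,\dots,j\}$:

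- a forward arc $(i,j)$ of length $\theta(I)-p_2\kappa_2(I)$;
- a backward arc $(j,i)$ of length $-p_1\kappa_1(I)$.

**Theorem 3.** *Suppose that $N=2$ and $b\ge2\cdot\mathbf 1$. Then $\theta\in\Theta$ if and only if this digraph has no negative cycle. Consequently, projected SRIs can be separated at $\bar x$ with $O(\ell^3)$ arithmetic operations, and every facet of $\Theta$ can be written with integer coefficients between $0$ and $(\ell+1)/2$.*

*Proof.* Let $Y^\xi_\infty$ be $Y^\xi$ without the upper bounds. It is integral, because interval matrices are totally unimodular.

If deleting $v$ splits an interval $I$ into $I'$ and $I''$, possibly empty, then $d^\xi(v)\le C$ gives $\kappa_\xi(I)\le\kappa_\xi(I')+\kappa_\xi(I'')+2$. Thus any entry $y_v\ge3$ can be decreased by one without losing feasibility. The vertices of $Y^\xi_\infty$ therefore lie in $Y^\xi$, and
$$\Theta=p_1Y^1_\infty+p_2Y^2_\infty .$$
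Writing $s=p_1y^1$, we see that $\theta\in\Theta$ if and only if some $s\in\mathbb R^\ell$ satisfies
$$p_1\kappa_1(I)\le s(I)\le\theta(I)-p_2\kappa_2(I)\quad\text{for every interval }I.$$
Nonnegativity of $y^1$ and $y^2$ follows from the singleton intervals. These are difference constraints on the prefix sums of $s$, and they are feasible exactly when the digraph has no negative cycle. The Bellman–Ford algorithm tests this in $O(\ell^3)$ operations.

Hence $\Theta$ is described by one inequality per simple cycle. The coefficient of $\theta_v$ is the number of forward arcs whose interval contains $v$. This equals the number of such backward arcs, so it is at most $(\ell+1)/2$.

To turn a negative cycle into a violated projected SRI, set $\alpha^2_I=p_2$ on its forward arcs and $\alpha^1_I=p_1$ on its backward arcs, omitting those with $\kappa_\xi(I)=0$. The right-hand side is that of the cycle inequality, and the coefficients are no larger. ∎

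## 5 The size of extended formulations

The previous section shows that $\Theta$ is complicated in its own space. We now ask whether a small number of well-chosen auxiliary variables could replace the $N\ell$ scenario variables.

The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. Variables and equations are not counted. Passing to a face does not increase it.

**Theorem 4.** *For every positive integer $\gamma$ there is a constant $c_\gamma>0$ such that the following holds for all sufficiently large $\ell$ and all $N\le\ell^\gamma$. Some route with $\ell$ customers and $N$ equally likely scenarios has $\operatorname{xc}(\Theta)\ge c_\gamma N\ell$.*

We use the following bound of Yannakakis (1991). Take any points of a polytope $P$ of positive dimension and any inequalities valid for $P$, and form the matrix of slacks. Then its positive entries can be covered by $\operatorname{xc}(P)$ submatrices that contain only positive entries.

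The next lemma limits the size of such submatrices. It follows from the sunflower lemma and is proved in Appendix B.

**Lemma 3.** *Let $r$ be even, and let $\mathcal W$ be a finite family of $r$-element sets, any two of which share at most $r/2$ elements. Give the elements independent uniform signs $\sigma\in\{\pm1\}$. Then*
$$|\mathcal W|\cdot\Pr[\sigma(W)\ne0\text{ for all }W\in\mathcal W]\ \le\ \Lambda_r:=r!\,(r2^r)^r .$$

*Proof of Theorem 4.* Let $r=4\gamma+6$, and choose a prime $q$ between $\sqrt\ell/(4r)$ and $\sqrt\ell/(2r)$. For large $\ell$, we have $q>r$ and $q^{2\gamma+1}\ge\ell^\gamma$.

As in the designs of Nisan and Wigderson (1994), consider the polynomials $f$ over $\mathbb F_q$ of degree less than $r/2$, and their graphs $W_f=\{(i,f(i)):i\in[r]\}$. Two graphs share fewer than $r/2$ elements. Modulo the polynomials of degree at most one, there are $q^{r/2-2}=q^{2\gamma+1}$ cosets, each of size $q^2$. Assign a different coset to each scenario, and number the polynomials of each coset by $a\in[q^2]$. Two graphs from the same coset share at most one element.

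*The blocks.* Let $H$ be the set of pairs of elements of $[r]\times\mathbb F_q$ with distinct first coordinates. Along the route, place four groups of sites in this order:

1. a left site for each pair in $H$;
2. sites $g_1,\dots,g_{q^2}$;
3. sites $g'_1,\dots,g'_{q^2}$;
4. a right site for each pair in $H$.

There are $n=(r^2-r+2)q^2\le\ell/4$ sites, and we pad the route to $\ell$ customers using Remark 2.

For the $a$-th polynomial $f$ of the coset of scenario $\xi$, put a block $B_f$ in $\mathcal B^\xi$. It consists of $g_a$, $g'_a$, and the left and right sites of all pairs contained in $W_f$. Graphs from the same coset share no pair, so these blocks are disjoint. Let $T$ and $\bar t$ be given by Lemma 2.

*The inequalities.* For each $\sigma:[r]\times\mathbb F_q\to\{\pm1\}$, define $\varphi^\sigma$ as follows. The right site of a pair $\{\omega,\omega'\}$ has value $(\sigma(\omega)+\sigma(\omega'))^2$, and its left site has the opposite value. Each $g_a$ has value $r(r-2)$, and each $g'_a$ has value $-r(r-2)$. Then $\varphi^\sigma(B_f)=0$.

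Let $S_f$ be the tail of $B_f$ that starts at $g'_a$. We have
$$\varphi^\sigma(S_f)=\sum_{\{\omega,\omega'\}\subseteq W_f}(\sigma(\omega)+\sigma(\omega'))^2-r(r-2)=\sigma(W_f)^2 .$$
In every other tail, cancelling opposite terms leaves a sum of values of right sites, which is nonnegative. Thus $\varphi^\sigma\in\mathcal N$, and $(\varphi^\sigma)^{\mathsf T}t\ge(\varphi^\sigma)^{\mathsf T}\bar t$ is valid for $T$.

*The count.* Let $\varepsilon=1/(2N(n+1))$. By Lemma 2(b), the $Nq^2$ points $\bar t+\varepsilon\mathbf 1_{S_f}$ belong to $T$. The slack of inequality $\sigma$ at point $f$ is $\varepsilon\,\sigma(W_f)^2$.

Give each entry of this matrix the weight $2^{-rq}$, which is the probability of its row. Flipping one sign turns a zero sum into a nonzero sum, so the positive entries have total weight at least $Nq^2/2$. By Lemma 3, a submatrix with only positive entries has weight at most $\Lambda_r$. Therefore
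$$\operatorname{xc}(\Theta)\ \ge\ \operatorname{xc}(T)\ \ge\ \frac{Nq^2}{2\Lambda_r}\ \ge\ \frac{N\ell}{32r^2\Lambda_r}.\qquad∎$$

A standard construction, given in Appendix C, shows that at most a logarithmic factor is missing.

**Proposition 1.** *For every route with $\ell\ge2$ customers and $N$ scenarios, $\operatorname{xc}(\Theta)=O(N\ell\log\ell)$.*

## 6 The strength of single-subroute cuts

In place of exact separation, Ota and Fukasawa (2026) make extensive use of *projected aggregated SRIs*, which combine the SRIs of one customer set over several scenarios. At $\bar x$, the corresponding relaxation is
$$\Theta_1=\Big\{\theta\ge0:\ \theta(I)\ge\sum_\xi p_\xi\kappa_\xi(I)\text{ for every interval }I\Big\}.$$
For equally likely scenarios, these are the projected aggregated SRIs of the subroutes, aggregated over the scenarios with $k_\xi(I)>1$.

**Theorem 5.** *If $b\ge2\cdot\mathbf 1$, then $2\Theta_1\subseteq\Theta\subseteq\Theta_1$. For every $N$ and every $0<\tau<2-1/N$, there is a route with $N$ equally likely scenarios for which $\tau\Theta_1\not\subseteq\Theta$.*

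*Proof.* The inclusion $\Theta\subseteq\Theta_1$ is immediate. Let $\theta\in\Theta_1$. All inequalities valid for $\Theta$ have nonnegative coefficients. It therefore suffices to find, for each $u\ge0$, vectors $y^\xi\in Y^\xi$ with $\sum_\xi p_\xi u^{\mathsf T}y^\xi\le2u^{\mathsf T}\theta$.

Fix a scenario and insert the customers in nonincreasing order of $u$, using the same order in all scenarios. Let $U_m$ be the set of the first $m$ customers inserted, and call its maximal intervals *components*. For each component $I$, we maintain a way of serving $I$ in route order with $y_v$ trips at each $v\in I$. This produces $y(I)+1$ loads, each at most $C$. As in the analysis of Next Fit (Johnson, 1974), we keep the sum of any two consecutive loads above $C$.

When $v$ is inserted, let $a$ be the last load of the component ending at $v-1$, and let $a'$ be the first load of the component starting at $v+1$. A missing load counts as zero. Put $s=a+d^\xi(v)+a'\le3C$.

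- If $s\le C$, set $y_v=0$ and merge $a$, $d^\xi(v)$ and $a'$ into one load.
- If $C<s\le2C$, set $y_v=1$ and divide $d^\xi(v)$ between the two loads so that neither exceeds $C$.
- If $s>2C$, set $y_v=2$, fill both loads to $C$, and place a load $s-2C$ between them.

Existing loads only grow, and consecutive loads created in this step sum to more than $C$. The invariant is thus preserved. At the end, every interval $I$ is served by at most $y(I)+1$ loads, so $y\in Y^\xi$.

Let $I$ be a component at any stage, with $y(I)\ge1$. Pairing its loads gives $d^\xi(I)>C\lfloor(y(I)+1)/2\rfloor$, and hence $y(I)\le2\kappa_\xi(I)$. Summing over components and scenarios yields
$$\sum_\xi p_\xi\,y^\xi(U_m)\le2\theta(U_m)\qquad\text{for all }m.$$
Since $u$ is a nonnegative combination of the vectors $\mathbf 1_{U_m}$, the first claim follows.

For the second claim, take an integer $K\ge2$ and $\ell=2KN-1$. In scenario $\xi$, the $i$-th odd customer has demand $(\frac12+\frac1{2K})C$ if $i\equiv\xi\pmod N$. All other demands are zero. An interval containing $j\le K$ positive demands has $\kappa_\xi=\lfloor j/2\rfloor$.

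Let $\theta$ be $1/(2N-1)$ on even customers and zero on odd customers. If an interval $I$ contains $m\ge1$ odd customers, then
$$\frac1N\sum_\xi\kappa_\xi(I)\ \le\ \begin{cases}0,&m\le N,\\ (m-N)/N,&N<m\le2N,\\ m/(2N),&m>2N.\end{cases}$$
In each case this is at most $(m-1)/(2N-1)\le\theta(I)$, so $\theta\in\Theta_1$.

If $\tau\theta\in\Theta$, then every $y^\xi$ vanishes on the odd customers. It must then have total at least one between any two consecutive positive demands. Hence
$$\tau\,\frac{KN-1}{2N-1}\ \ge\ K-1,$$
which fails for large $K$ when $\tau<2-1/N$. ∎

**Remark 4.** The factor 2 does not extend to fractional $x$. Take customers $v,v_1,\dots,v_N$, with $N\ge2$. In the $\xi$-th of $N$ equally likely scenarios, $v$ and $v_\xi$ have demand $C$ and the others have none. Let $x$ be the average of the $N$ plans that use a route $(v,v_\xi)$ and serve the remaining customers alone.

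The only SRI of scenario $\xi$ with a positive right-hand side is $y^\xi(\{v,v_\xi\})\ge1/N$. Thus $(x,\theta)\in\mathcal P$ implies $\mathbf 1^{\mathsf T}\theta\ge1/N$, whereas $\theta=e_v/N^2$ satisfies all projected aggregated SRIs. ∎

## 7 Conclusion and future work

The interval structure of the SRIs does not survive projection. At a single route with unit weights, three scenarios already produce general linear programs. With polynomially many scenarios, an exact formulation can require a constant fraction of an inequality for every variable that was eliminated. Approximation is much easier: if two trips per customer are allowed, one cut per subroute is within a factor of 2.

Three questions remain. Theorem 3 leaves open the case of two scenarios with $b=\mathbf 1$. Theorem 5 determines the worst case over all $N$, but we do not know whether $2-1/N$ is exact for each $N$. Finally, Remark 4 suggests testing cuts that choose a different customer set in each scenario, since at fractional points they can improve the recourse bound by a factor of $N$.

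## References

Black, A. E., Hertrich, C., Kober, S., and Loho, G. (2026). Two linear programs are better than one. arXiv:2610.15909.

De Loera, J. A., and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17.

Diarrassouba, I. (2017). On the complexity of the separation problem for rounded capacity inequalities. *Discrete Optimization* 25.

Erdős, P., and Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62.

Itai, A. (1978). Two-commodity flow. *Journal of the ACM* 25.

Johnson, D. S. (1974). Fast algorithms for bin packing. *Journal of Computer and System Sciences* 8.

Kwan, M., Sauermann, L., and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* 375.

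Legault, R., Jodiawan, P., Côté, J.-F., and Coelho, L. C. (2025). Superadditivity-based valid inequalities and asymptotic bounds for the vehicle routing problem with stochastic demands. arXiv:2508.05877.

Nisan, N., and Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences* 49.

Ota, M. J., and Fukasawa, R. (2025). On vehicle routing problems with stochastic demands – Generic disaggregated integer L-shaped formulations. arXiv:2510.04043.

Ota, M. J., and Fukasawa, R. (2026). On vehicle routing problems with stochastic demands – Scenario-optimal recourse policies. arXiv:2604.02496.

Průša, D., and Werner, T. (2015). Universality of the local marginal polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 37.

Stanley, R. P. (1986). Two poset polytopes. *Discrete & Computational Geometry* 1.

Stout, Q. F. (2015). Isotonic regression for multiple independent variables. *Algorithmica* 71.

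Veinott, A. F., and Wagner, H. M. (1962). Optimal capacity scheduling I. *Operations Research* 10.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.

## A Proof of Fact 1

The first statement follows from Theorem 1. For the second, let $u^{\mathsf T}\theta\ge u_0$ define a facet other than a nonnegativity constraint. Then $u\ge0$, $u_0>0$, and
$$u_0=\min\Big\{\sum_\xi p_\xi u^{\mathsf T}y^\xi:\ y^\xi\in Y^\xi\text{ for all }\xi\Big\}.$$
Optimal dual multipliers satisfy $\beta^\xi_v+\sum_{S\ni v}\alpha^\xi_S\le p_\xi u_v$. At $\bar x$, their projected SRI therefore reads $\hat u^{\mathsf T}\theta\ge u_0$ with $0\le\hat u\le u$.

This inequality is tight on the whole facet. Since $\Theta$ is full-dimensional, it is a multiple of $u^{\mathsf T}\theta\ge u_0$. The right-hand sides agree and are positive, so $\hat u=u$. ∎

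## B Proof of Lemma 3

The sunflower lemma of Erdős and Rado (1960) states that every family of more than $r!(s-1)^r$ sets of size $r$ contains $s$ sets that share a common core and are otherwise pairwise disjoint.

Assume that $\mathcal W\ne\emptyset$, and choose the positive integer $s$ with $r!(s-1)^r<|\mathcal W|\le r!\,s^r$. Take such a sunflower, with empty core if $s=1$. The core has at most $r/2$ elements. Each petal is therefore at least as large as the core, and the two sizes have the same parity because $r$ is even.

Whatever the signs on the core, each petal thus has a sign pattern that cancels their sum. These patterns occur independently, each with probability at least $2^{-r}$. Hence
$$|\mathcal W|\cdot\Pr[\sigma(W)\ne0\text{ for all }W\in\mathcal W]\ \le\ r!\,s^r\exp(-s2^{-r})\ \le\ r!\,(r2^r)^r.\qquad∎$$

## C Proof of Proposition 1

It suffices to express (1) with $O(\ell\log\ell)$ inequalities for each scenario.

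For the second family in (1), introduce variables $\mu_0\le\dots\le\mu_\ell$ and require $z_j\le\mu_j\le z_j+1$. These constraints imply the family. Conversely, if the family holds, they are satisfied by $\mu_j=\max_{i\le j}z_i$.

For the first family, we use the divide-and-conquer representation of a dominance order, as in Stout (2015). Split the positions into a left and a right half. Sort all positions by $\rho$, placing right positions first in case of ties. Introduce one new variable per position, and require these variables to be nondecreasing in the sorted order. Require $z_i$ to be at most its new variable if $i$ is in the left half, and at least its new variable if $i$ is in the right half.

Suitable values of the new variables exist exactly when $z_i\le z_j$ for every left position $i$ and right position $j$ with $\rho_i<\rho_j$. This step uses $O(\ell)$ inequalities. Repeating it within each half gives $O(\ell\log\ell)$ in total. ∎
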